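# How many integer replicas fix the level correlations at β = 1?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the replica partition functions of the Gaussian Orthogonal Ensemble (GOE), taken at integer replica numbers, imply about the spectrum. Consider invariant ensembles of real symmetric $N\times N$ matrices that reproduce exactly the GOE averages of products of up to $r$ characteristic polynomials, and of products of up to $b$ inverse ones. Fix an energy $E$ in the bulk $(-1,1)$. If $r,b=o(N)$, every point process, Poisson included, is the local limit at $E$ of such ensembles. If $r/N$ has a finite limit and $b/N$ has a limit below $1-E^2$, an explicit Pfaffian construction changes the two-point function on a macroscopic interval around $E$. The GOE two-point function at $E$ is forced if $r/N\to\infty$, or if $r\ge4$ and $b/N$ has a limit above $1-E^2$.

***Introduction.***—The replica method extracts spectral correlations from the partition functions

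$$Z_n(E_1,E_2;N)=\langle\Phi(E_1)^n\Phi(E_2)^n\rangle,\qquad \Phi(z)=\det(z-H).$$

They are computed at positive (fermionic) or negative (bosonic) integers $n$ and then continued to $n=0$. Verbaarschot and Zirnbauer [1,2] showed how this continuation can go wrong. At $\beta=2$, exact results were later obtained from Painlevé equations [3] and from a Toda lattice joining the two signs of $n$ [4].

Vidal and Kanzieper [5] extended the lattice approach to $\beta=1$. They found a Pfaff–KP recursion for the large-$N$ limits $\hat z_n(\omega)$, $n\in\mathbb Z$. Assuming that it persists at real $n$, they recovered the GOE two-point function

$$R_2(\omega)=\delta(\omega)+1-S(\omega)^2-S'(|\omega|)\int_{|\omega|}^\infty S(t)\,dt,\qquad S(\omega)=\frac{\sin\pi\omega}{\pi\omega},\tag{1}$$

from $\hat z_1$ and $\hat z_{-1}$ alone.

This suggests an inverse problem. *Must an ensemble that has both the fermionic and the bosonic partition functions of the GOE obey Eq. (1)?* The non-uniqueness of analytic continuation [2] does not settle this, because a spurious continuation need not come from a probability measure.

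The closest earlier result that we know is Tao's observation that a discrete version of the circular unitary ensemble shares its fermionic averages up to order $N$ [6]. Rodgers and Vallabhaneni [7] computed the higher moments and the ratios of that ensemble. Lagarias and Rodgers [8] studied the related band-limited mimicry of the sine and Poisson processes. These constructions match polynomial or band-limited data. Here the bosonic averages are matched as well, arbitrary local statistics are realized, and the thresholds for the number of replicas are located.

***Level correlations from integer replicas.***—Let the GOE have density proportional to $\exp(-N\,\mathrm{Tr}H^2)$. An **$(r,b)$-twin** is an orthogonally invariant probability law on real symmetric $N\times N$ matrices, with all moments finite, that gives the GOE average to each observable

$$g=\prod_{i=1}^k\Phi(z_i)\quad(k\le r,\ z_i\in\mathbb C),\qquad g=\prod_{i=1}^k\Phi(z_i)^{-1}\quad(k\le b,\ z_i\notin\mathbb R).\tag{2}$$

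Fix $E\in(-1,1)$ and put $\rho=\frac2\pi\sqrt{1-E^2}$. Unfold the energy by $\lambda=E+x/(N\rho)$, and let $X$ be the unfolded spectrum. Convergence of the two-point function means vague convergence of the measure $\langle\sum_{x,y\in X}\delta_{(x,y)}\rangle$. We write $\omega=x-y$. The *band* of a function is the support of $\hat F(p)=\int F(x)e^{-ipx}dx$.

**Theorem.** *Let $r/N\to\alpha_F$ and $b/N\to\alpha_B$, with limits in $[0,\infty]$.*

**(A)** *If $\alpha_F=\alpha_B=0$, then for every locally finite point process $\nu$ on $\mathbb R$ there are twins for which $X$ converges in law to $\nu$. If $\nu$ has locally finite second moments, the two-point function converges as well.*

**(B)** *If $\alpha_F<\infty$ and $\alpha_B<1-E^2$, there are twins with exactly the GOE mean density whose two-point function tends to*

$$R_2(\omega)+\tfrac12\epsilon^2\cos(\kappa\omega)\,[1-c(\omega)^2].\tag{3}$$

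*Here $\epsilon,\kappa>0$, and $c$ is a Schwartz function with $c(0)=1$. The same correction appears throughout an $N$-independent interval of energies around $E$.*

**(C)** *If $\alpha_F+\alpha_B>0$, there is $\kappa_0>0$ such that every sequence of twins satisfies*

$$\Big\langle\sum_{x,y\in X}F_1(x)F_2(y)\Big\rangle\to\iint F_1(x)F_2(y)R_2(x-y)\,dx\,dy$$

*for Schwartz functions $F_i$ with band in $[-\kappa_0,\kappa_0]$. In particular, a Poisson limit is impossible.*

**(D)** *If $\alpha_F=\infty$, or if $\alpha_B>1-E^2$ and $r\ge4$, the two-point function of every sequence of twins tends to $R_2$.*

For example, take $r=b=\lfloor\sqrt N\rfloor$ and let $\nu$ be Poisson. Every $\hat z_n$, $n\in\mathbb Z$, then equals its GOE value, so the recursion of Ref. [5] is unaffected. Yet the levels near $E$ are uncorrelated in the limit.

We denote the GOE law of $X$ by $\mu$ and use three standard facts.

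* **(G1)** Under $\mu$, $X$ converges in law to $\mathrm{Sine}_1$. This is a simple stationary process of unit density with two-point function (1). It is also the limit of the circular orthogonal ensemble (COE) [9,10].
* **(G2)** For every interval $I$, $\mu(\#(X\cap I)\ge k)\le(C|I|)^k/k!$ [11, Theorem 2].
* **(G3)** Gaussian concentration [12] gives $\langle\|H\|^d\rangle\le[C(1+d/N)]^{d/2}$. For Lipschitz $F$ it gives $\langle e^{\mathrm{Tr}F(H)}\rangle\le\exp(\langle\mathrm{Tr}F(H)\rangle+C\,\mathrm{Lip}(F)^2)$.

Let $w(x)=e^{-N\lambda^2}$, and let $\mathcal P_k$ consist of $w$ times the polynomials of degree less than $k$. It is spanned by the orthonormal Hermite functions $\varphi_j$, $j<k$. For a centre $s=O(N)$ put $E_s=E+s/(N\rho)$. Then

$$(-\partial_x^2+V)\varphi_j=e_j\varphi_j,\qquad e_j=\pi^2\,\frac{(j+\frac12)/N-E_s^2}{1-E^2},\tag{4}$$

where $V=4(\lambda^2-E_s^2)/\rho^2$ is a quadratic polynomial in $x-s$ with coefficients $O(1/N)$. Call a function *negligible* if it is $O(N^{-l})$ in every Schwartz seminorm, for every $l$.

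**Lemma 1.** *Let $k=O(N)$ and $\delta>0$, and let $\hat h$ be smooth and bounded, with all derivatives bounded.*

*(a) If $p^2\ge e_k+\delta$ on the band of $h$, the projection of $h(\cdot-s)$ onto $\mathcal P_k$ is negligible.*

*(b) If $p^2\le e_k-\delta$ on the band of $h$, that projection differs negligibly from $h(\cdot-s)$.*

*The estimates are uniform when the assumed bounds are.*

*Proof.* Take $j<k$ in (a) and $j\ge k$ in (b). On the band, $|p^2-e_j|\ge C^{-1}(1+p^2+|e_j|)$. By Eq. (4), the operator $-V(-\partial^2-e_j)^{-1}$ leaves the scalar product with $\varphi_j$ unchanged, and it does not enlarge the band. Each application gains a factor $O(N^{-1}(1+p^2+|e_j|)^{-1})$ in the bounds on $\hat h$ and its derivatives. By iteration, the scalar product is $O((N+j)^{-l})$ for every $l$. The seminorms of $\varphi_j$ grow polynomially in $N+j$, so we may sum over $j$. ∎

***Twins with arbitrary local statistics.***—We prove (A) in four steps. As in Stieltjes' indeterminate log-normal moment problem, a change of typical behaviour is compensated on rare events. Call a signed measure on spectra *null* if it integrates every observable (2), including $g=1$, to zero.

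*(i)*—We begin with two exact identities. For an $N$-point set $Y$ and $y\in Y$, let $Y_y^v$ be $Y$ with $y$ replaced by $v$, and put

$$\ell_y(v)=\frac{w(v)}{w(y)}\prod_{y'\in Y\setminus y}\frac{v-y'}{y-y'}.$$

These functions form the Lagrange basis of $\mathcal P_N$. Because $\beta=1$, $|\ell_y(v)|$ is also the ratio of the GOE densities at $Y_y^v$ and at $Y$. Hence, for $F\ge0$,

$$\int\mu(dY)\sum_{y\in Y}\int dv\,|\ell_y(v)|\,F(Y,y,v)=\int\mu(dX)\sum_{v\in X}\int dy\,F(X_v^y,y,v).\tag{5}$$

Let $q\in\mathcal P_{N-b}$. Let $f$ be a finite signed measure annihilating those functions in $\mathcal P_{N+r}$ that vanish on $Y$. We call such a pair *admissible at $Y$*. For every observable (2),

$$\sum_{y\in Y}q(y)\int f(dv)\,\ell_y(v)\,[g(Y_y^v)-g(Y)]=0.\tag{6}$$

For fermionic $g$, each integrand lies in $\mathcal P_{N+r}$ and vanishes on $Y$. For bosonic $g$, we have $g(Y_y^v)=g(Y)\Pi(y)/\Pi(v)$, where $\Pi(x)=\prod_i(z_i-\lambda(x))$. Both $q$ and $q\Pi$ lie in $\mathcal P_N$, so Lagrange interpolation makes the sum over $y$ vanish for every $v$.

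*(ii)*—To find useful admissible pairs we need two uniqueness properties of $\mathrm{Sine}_1$. Put

$$m(x)=(2+|x|)^{-1}\log^{-2}(2+|x|),$$

which is integrable. Let $\mathcal B$ be the space of Schwartz functions with band inside $(-\pi,\pi)$.

**Lemma 2.** *Almost every $\mathrm{Sine}_1$ configuration $Y$ has the following properties.*

*(a) If $\psi$ has band in $[-\pi,\pi]$, vanishes on $Y$, and satisfies $\int|\psi|m<\infty$, then $\psi=0$.*

*(b) If $\sum_{y\in Y}|a_y|m(y)<\infty$ and $\sum_ya_yq(y)=0$ for all $q\in\mathcal B$, then $a=0$.*

Much finer results of type (a) are known for the Paley–Wiener space [13]. For our purpose the classical argument through Jensen's formula suffices.

*Proof.* For real, compactly supported, Lipschitz $F$, set $\mathcal V(F)=(2\pi)^{-2}\int|p||\hat F|^2dp$. Then

$$1-\|F'\|_2^2\le e^{-\mathcal V(F)}\,\mathbb E\exp\Big(\sum_YF-\int F\Big)\le1.\tag{7}$$

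Estimates of this kind are due to Gorbunov [14]; see also Ref. [15]. We recall the argument.

On a circle of length $N$, let $F_k$ be the Fourier coefficients of $F$, and let $p_k$ be the power sums of the COE eigenvalues. Expand $G=\exp\sum_{k\ge1}F_kp_k$ into zonal components $G_\Lambda$. In the zonal scalar product,

$$\|G\|^2=\exp\Big(2\sum_{k\ge1} k|F_k|^2\Big),\qquad \sum_\Lambda|\Lambda|\,\|G_\Lambda\|^2=2\|G\|^2\sum_{k\ge1} k^2|F_k|^2.$$

The components are also orthogonal for the COE, where their squared norms are $\mathcal N_\Lambda\|G_\Lambda\|^2$ [16, Sec. VI.10]. Here

$$\mathcal N_\Lambda=\prod_j\Big(1-\frac{\Lambda'_j}{N+2j-1}\Big)$$

if $\Lambda$ has at most $N$ rows, and $\mathcal N_\Lambda=0$ otherwise. Thus $1-|\Lambda|/N\le\mathcal N_\Lambda\le1$. Summing over $\Lambda$ and letting $N\to\infty$ gives Eq. (7). The upper bound for $2F$ supplies uniform integrability.

Now let

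$$J(R)=\int_1^R\frac{\#(Y\cap[-t,t])-2t}{t}\,dt.$$

This is the centred linear statistic of $F_R(x)=\log^+(R/\max(1,|x|))$. We have $\|F_R'\|_2^2\le2$ and $\hat F_R(p)=2[\mathrm{Si}(Rp)-\mathrm{Si}(p)]/p$. The bilinear form of $\mathcal V$ therefore satisfies

$$\mathcal V(F_R,F_{R'})=\tfrac12\log\min(R,R')+O(1).$$

By Eq. (7), the finite-dimensional laws of $t\mapsto J(R^t)/\sqrt{\log R}$ converge to those of Brownian motion as $R\to\infty$. Brownian motion almost surely exceeds $\sqrt t$ at some $t\ge1$, and falls below $-\sqrt t$ at another. Consequently, almost surely,

$$\limsup_{R\to\infty}\frac{J(R)}{\sqrt{\log R}}\ge1,\qquad\liminf_{R\to\infty}\frac{J(R)}{\sqrt{\log R}}\le-1.\tag{8}$$

Write $z=Re^{i\theta}$ with $R\ge2$. In (a), $\psi$ is entire, and $|\psi(z)|e^{-\pi|\mathrm{Im}z|}$ is bounded by the Poisson integral of $|\psi|$. The Poisson kernel at $z$ is at most $Cm(t)\log^2R/|\sin\theta|$. Hence

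$$|\psi(z)|\le Ce^{\pi R|\sin\theta|}\log^2R/|\sin\theta|.$$

If $\psi\ne0$, Jensen's formula gives $J(R)\le2\log\log R+C$, contradicting Eq. (8).

In (b), take $k\in\mathcal B$ with $k(0)=1$, and set

$$\Gamma(z)=\sum_ya_y\frac{k(y-z)}{y-z}.$$

This function is meromorphic, with simple poles exactly where $a_y\neq0$. It does not depend on $k$, since the difference of two such kernels belongs to $\mathcal B$ as a function of $y$.

Fix a Schwartz function $k_0$ with band in $[-1,1]$ and $k_0(0)=1$. For $\pm\mathrm{Im}z>0$, choose $k(t)=e^{\mp i(\pi-2/R)t}k_0(t/R)$. Since $|k_0((y-z)/R)|\le Cm(y)R\log^2R$, we obtain

$$|\Gamma(z)|\le Ce^{-\pi R|\sin\theta|}\log^2R/|\sin\theta|.$$

If $a\ne0$, Jensen's formula gives $J(R)\ge-2\log\log R-C$, again contradicting Eq. (8). ∎

*(iii)*—We can now move one level at an arbitrarily small cost. Fix a bounded interval $W$. On triples $(Y,a,u)$, let $\Omega_N$ be the measure given by $\mu(dY)$, counting measure on $a\in Y\cap W$, and Lebesgue measure on $u\in W$.

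**Lemma 3.** *Let $r,b=o(N)$.*

*(a) The variable $\log|\ell_a(u)|$ is tight under $\Omega_N$.*

*(b) For every $\varepsilon>0$ and all large $N$, there is a set $\mathcal G$ of triples with $\Omega_N(\mathcal G^c)\le\varepsilon$, and there are signed measures $\eta=\eta_{Y,a,u}$, such that*

$$\delta_{Y_a^u}-\delta_Y+\eta\ \text{ is null for each triple in }\mathcal G,\qquad\int_{\mathcal G}|\eta|\,d\Omega_N\le\varepsilon\mu .$$

*Proof.* By (G2), $M(Y)=\sum_{y\in Y}m(y)$ is tight under $\Omega_N$. Write $\log|\ell_a(u)|=\sigma\cdot(u-a)+\vartheta$, where $\sigma$ depends only on $(Y,a)$ and

$$\vartheta=-\frac{(u-a)^2}{N\rho^2}+\sum_{y\ne a}\Big[\log\Big|1+\frac{u-a}{a-y}\Big|-\frac{u-a}{a-y}\Big].$$

The quantity $\vartheta$ is bounded when $M$ is bounded and the other levels stay a fixed distance from $a$ and $u$. By (G2), it is therefore tight, even if $u$ ranges over $W'=W+[-2,2]$.

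Equation (5) bounds the mean of $\sum_a\int_{W'}|\ell_a(u)|du$ uniformly in $N$. For $u$ at distance between $1$ and $2$ from $a$, on the appropriate side, $|\ell_a(u)|\ge e^{|\sigma|-|\vartheta|}$. So $\sigma$ is tight too, which proves (a).

For (b), fix $\gamma\in(0,1)$. We seek a real admissible pair with $f=\delta_u+e(v)dv$, where $e$ is a Schwartz function, such that

$$q(a)=1,\qquad|q|\le\gamma m\ \text{ on }Y\setminus a,\qquad|e|\le\gamma m\ \text{ on }\mathbb R.\tag{9}$$

By (G1), we may couple the spectra so that $Y_N\to Y_\infty$ almost surely, with $Y_\infty$ satisfying Lemma 2. Fix $a\in Y_\infty\cap W$ and $u\in W$.

By Lemma 2(b) and the Hahn–Banach theorem, $\mathcal B$ is dense among the $o(m)$ sequences on $Y_\infty$, in the norm $\sup|\cdot|/m$. Choose a real $q\in\mathcal B$ close to the indicator of $a$. Since $q$ decays rapidly, it remains close to the corresponding indicator on $Y_N$ for large $N$. As $e_{N-b}\to\pi^2$ at $s=0$, Lemma 1(b) lets us project $q$ onto $\mathcal P_{N-b}$. Normalizing gives the required $q$.

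Next fix a real even Schwartz function $k$ with $\hat k=1$ on $[-2\pi,2\pi]$. Consider the translates $k(\cdot-y)$, $y\in Y_\infty$, together with the Schwartz functions whose band avoids $[-\pi,\pi]$. They span a dense subspace of the continuous $o(m)$ functions, in the same norm. Indeed, an annihilating functional is a function $\psi$ as in Lemma 2(a).

Approximating $k(\cdot-u)$ thus gives a Schwartz function $e$ with $|e|\le\gamma m/2$, and finitely many coefficients $c_y$, such that the band of

$$\delta_u+e-\sum_yc_y\delta_y$$

avoids $[-\pi,\pi]$. Move these atoms $y$ to the nearby points $y_N\in Y_N$, and add $\sum_y c_y[k(\cdot-y_N)-k(\cdot-y)]$ to $e$. The Fourier transform on $[-2\pi,2\pi]$ is unchanged. By Lemma 1(a), a further negligible change of $e$ makes the measure orthogonal to $\mathcal P_{N+r}$. Dropping the atoms at the points $y_N$ leaves the required $f$.

By dominated convergence, a pair satisfying Eq. (9) exists outside a set of $\Omega_N$-measure $o(1)$. We choose it measurably by von Neumann's selection theorem.

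Choose $K$, independently of $\gamma$ and $N$, so that $M(Y)\le K$ and $|\ell_a(u)|\ge1/K$ outside measure $\varepsilon/2$. On the remaining triples divide Eq. (6) by $\ell_a(u)$. This gives the required null measure, with $\eta=\eta^+-\eta^+(1)\delta_Y$. Here $\eta^+(1)$ is the total mass of

$$\eta^+=\frac1{\ell_a(u)}\Big[\sum_{y\ne a}q(y)\ell_y(u)\,\delta_{Y_y^u}+\sum_yq(y)\int e(v)\ell_y(v)\,\delta_{Y_y^v}\,dv\Big].$$

After summation over $a$ and integration over $u$, Eq. (9) bounds $|\eta^+|$ by

$$C\gamma\,\mathbf 1_{M(Y)\le K}\sum_y\int m(y)m(v)|\ell_y(v)|\,\delta_{Y_y^v}\,dv,$$

where $C$ depends only on $K$ and $W$. Since $M(Y_y^v)\le K+\sup m$, Eq. (5) gives $\int|\eta^+|d\Omega_N\le C'\gamma\mu$.

Finally, discard the triples for which $|\eta^+|$ has mass above $\sqrt\gamma$. Their measure is at most $C'\sqrt\gamma$. On the rest, the term $\eta^+(1)\delta_Y$ contributes at most $C\sqrt\gamma\,\mu$. A small $\gamma$ completes the proof. ∎

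*(iv)*—It remains to move all the levels in a window. Fix $L$ and $\delta\in(0,1)$. Sample $X_0\sim\mu$ and $Z\sim\nu$ independently. As targets take the points of $Z\cap[-L,L]$, each displaced by an independent uniform variable on $[-\delta,\delta]$.

Choose $W\supset[-L-2,L+2]$ and $k_0$ so that the following holds with probability at least $1-\delta$ for large $N$: the number $k=\#(X_0\cap W)$ is at least the number of targets and at most $k_0$. On this event, complete the targets to a list $u_1,\dots,u_k$ with independent uniform points of $[L+1,L+2]$. Move the levels $a_1,\dots,a_k$ of $X_0\cap W$ to these positions one at a time, obtaining $X_1,\dots,X_k$.

Outside a further event of probability $\delta$, every triple $(X_{j-1},a_j,u_j)$ has law at most $D\Omega_N$, with $D$ independent of $N$. To see this, suppose that the restricted law of $X_{j-1}$ is at most $D_j\mu$. The conditional density of $u_j$ is at most $1/\delta$, so the triple has law at most $D_j\Omega_N/\delta$. By Lemma 3(a), discarding probability $\delta/k_0$ ensures $|\ell_{a_j}(u_j)|\ge c_j>0$. Equation (5) then allows $D_{j+1}=D_jk_0|W|/(\delta c_j)$.

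Apply Lemma 3(b) with $\varepsilon=\delta/(k_0D)$, and add the null measures along the chain. We obtain an event $G$ of probability at least $1-3\delta$ and a null measure

$$\tau=\mathbb E[\mathbf 1_G(\delta_{X_k}-\delta_{X_0})]+\tau',\qquad|\tau'|\le\delta\mu .$$

Therefore

$$\mu+(1-\delta)\tau=(1-\delta)\,\mathbb E[\mathbf 1_G\delta_{X_k}]+\mu'',$$

where $0\le\mu''\le2\mu$ and $\mu''$ has mass at most $4\delta$. This is a probability measure with bounded density relative to $\mu$. Supplying Haar-distributed eigenvectors turns it into a twin.

Let $\delta\to0$ and $L\to\infty$ sufficiently slowly with $N$. Then $X$ converges in law to $\nu$. By (G2), $\mu''$ contributes $O(\sqrt\delta)$ to the second moments on any fixed interval. If $\nu$ has locally finite second moments, the other term converges by dominated convergence. This proves (A).

***Pfaffian twins.***—The construction for (B) is explicit. Choose a real odd Schwartz function $Q$ with band inside

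$$p^2<\pi^2\,\frac{1-\alpha_B-E^2}{1-E^2}.$$

Put $q=Q'$, normalize so that $\int q^2=1$, and let $c=q*q$. Take $\kappa$ large. Let $\chi$ be a smooth cutoff with small support, equal to one near the origin.

Let $Q_s$ be the projection of $Q(\cdot-s)$ onto $\mathcal P_{N-b-1}$. Let $f_s$ be $\cos(\kappa x+\theta)q(x-s)$ minus its projection onto $\mathcal P_{N+r}$. By Lemma 1, both modifications are negligible, uniformly in $\theta$ and in $s/N\in\mathrm{supp}\,\chi$. Define an integral operator by

$$A(x,y)=\epsilon\int\chi(s/N)f_s(x)Q_s'(y)\,ds.$$

Then $A1=0$. The transpose $A^T$ annihilates $\mathcal P_{N+r}$ and has range in $\mathcal P_{N-b}$. With $\Delta$ the Vandermonde determinant and $C_N$ the GOE normalization, set

$$\mu_A(x)=C_N\,\Delta(x)\prod_iw(x_i)\,\big[(1+A)^{\otimes N}\mathrm{sgn}\Delta\big](x).\tag{10}$$

*(i)*—The replica averages are unchanged. For an observable (2), $g\Delta\prod w$ is the Slater determinant of a basis of $\Pi^{\pm1}\mathcal P_N$. Transfer $(1+A)^{\otimes N}$ onto this determinant.

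In the fermionic case, $A^T$ annihilates the whole space. In the bosonic case, the space contains $\mathcal P_{N-b}$ and is therefore invariant under $A^T$. Since $(A^T)^2=0$, the restriction of $1+A^T$ has determinant one. The Slater determinant is unchanged in both cases.

*(ii)*—The density (10) is nonnegative for small $\epsilon$, uniformly in $N$. Let $N$ be even and $x_1<\dots<x_N$. From $\mathrm{sgn}\Delta=\mathrm{Pf}[\mathrm{sgn}(x_j-x_i)]$, the bracket in Eq. (10) equals

$$\mathrm{Pf}[\mathrm{sgn}(j-i)+K(x_i,x_j)],$$

where

$$K(x,y)=B(x,y)-B(y,x)+\int B(x,t)A(y,t)\,dt,\qquad B(x,y)=2\epsilon\int\chi(s/N)f_s(x)Q_s(y)\,ds.$$

For odd $N$, add a point $x_{N+1}=+\infty$ at which $K$ vanishes. This is consistent because $A1=0$. The kernel $K$ is antisymmetric and Schwartz, and

$$|\partial_yK|+|\partial_x\partial_yK|\le C\epsilon(1+|x-y|)^{-3}.\tag{11}$$

Suppose that the matrix annihilates a real vector $v\ne0$. Let $L_t=\sum_{i\le t}v_i$, let $T$ be the full sum, and normalize so that $\max_t|L_t|=1$. Row $t$, summation by parts and Eq. (11) give

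$$L_{t-1}+L_t=T+O(\epsilon).\tag{12}$$

Now multiply row $i$ by $v_i$ and sum over $i\le t$. Antisymmetry cancels the terms with $j\le t$, leaving

$$|L_t(T-L_t)|=\Big|\sum_{i\le t<j}v_iK(x_i,x_j)v_j\Big|\le4\iint_{x<x_t<y}|\partial_x\partial_yK|=O(\epsilon).$$

For small $\epsilon$ it follows that $|T|\ge1/2$, and that every $L_t$ is within $O(\epsilon)$ of either $0$ or $T$. By Eq. (12), these alternatives alternate, starting from $L_0=0$. The matrix has even size, so the last partial sum is near $0$. But it equals $T$, a contradiction.

The Pfaffian therefore never vanishes for small $\epsilon$. It equals one at $\epsilon=0$, so it is positive.

*(iii)*—Average $\mu_A$ over a uniform phase $\theta$, which gives another twin. To compute its correlations, take $g=\prod_i(1+F(x_i))$. In the Slater determinant, $\varphi_j$ is replaced by $(1+F+A^TF)\varphi_j$.

Averaging over $\theta$ removes the odd orders in $A$. Up to second order in $F$, the only correction to the GOE is then the quadratic term of $\det_{\mathcal P_N}(1+A^TF)$. So the mean density is unchanged, and the two-point function changes by the phase average of

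$$A(x,x)A(y,y)-A(x,y)A(y,x).$$

For some $\delta>0$ we have $A(x,y)=\epsilon\cos(\kappa x+\theta)c(x-y)+o(1)$, uniformly for $|x|,|y|\le\delta N$. This gives Eq. (3) and proves (B).

***Recovering the GOE.***—We prove (C) and (D) in three steps.

*(i)*—Expand the observables (2) as $z_i\to i\infty$. A twin then has the GOE averages of all products of at most $r$ elementary symmetric polynomials in the eigenvalues. The same holds for products of at most $b$ complete symmetric polynomials. It therefore matches every symmetric polynomial of degree at most $\max(r,b)$.

Fix $0<t<\max(\alpha_F,\alpha_B)$ and take an even $d\sim tN$. For $|\xi_i|\le\kappa N$, apply Taylor's formula to $\mathrm{Tr}\,e^{i\xi_1H}\,\mathrm{Tr}\,e^{i\xi_2H}$. The remainder of order $d$ is at most $N(2\kappa N)^d\,\mathrm{Tr}H^d/d!$, and the average of this bound is also matched. By (G3), the twin and GOE averages differ by at most

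$$2N^2\big(C\kappa\sqrt{1+t}/t\big)^d.$$

This is exponentially small when $\kappa\le\kappa_0:=t/(2C\sqrt{1+t})$. Fourier inversion, (G1) and (G2) give the limit in (C).

The estimate is uniform under translations of the test functions. Apply it to a nonnegative band-limited majorant of a unit interval. By (G2), the twin's level counts in all unit intervals have uniformly bounded second moments.

If $X$ had a Poisson limit, Fatou's lemma would now bound the Poisson variance of a band-limited statistic by its GOE variance. This is impossible, since the GOE form factor vanishes at the origin. Thus (C) is proved.

Let $\mathcal D$ be any vague limit point of the difference between the twin and GOE two-point measures. It is translation bounded, and convergence extends to continuous test functions that are $O((1+x^2)^{-1}(1+y^2)^{-1})$. If $\alpha_F=\infty$, then $\kappa_0$ can be arbitrarily large, so $\mathcal D=0$.

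*(ii)*—Now let $\alpha_B>1-E^2$ and $r\ge4$. We show that near $E$ two fermions can be replaced by bosons. Work in the original energy variable, put $n=N-b+2$, and write

$$P(t_1,t_2)=(t_2-t_1)\Phi(t_1)\Phi(t_2)=\frac{\Delta(\lambda_1,\dots,\lambda_N,t_1,t_2)}{\Delta(\lambda_1,\dots,\lambda_N)}.$$

For $i\ne j$, the coefficient of $t_1^it_2^j$ is, up to sign, the Schur polynomial with exponent set $\{0,\dots,N+1\}\setminus\{i,j\}$. If $i,j\ge n$, its partition has at most $b-2$ rows. By the Jacobi–Trudi formula, it is then a combination of products of at most $b-2$ complete symmetric polynomials.

Expand $P$ in Hermite polynomials in both variables. Write $P=P_++P_-$, where $P_+$ contains the terms with both degrees at least $n$. The coefficients of $P_+$ are combinations of the monomial coefficients just described. Hence $\langle P_+/(\Phi(z_1)\Phi(z_2))\rangle$ is fixed by the $b$-boson data.

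If $n\le0$, then $P_-=0$. Otherwise $n\le(E^2-\delta)N$ for some $\delta>0$ and all large $N$. The Hermite functions with $j<n$ then have their turning points a fixed distance from $E$, so they are exponentially small for complex $t=E+O(1/N)$. Those with $j\le N+1$ are polynomially bounded there. With $w(t)=e^{-Nt^2}$, this gives, for some $c_0>0$,

$$|P_-(t_1,t_2)|\le e^{-c_0N}e^{2NE^2}\,\|P\,w\otimes w\|_{L^2(\mathbb R^2)}.\tag{13}$$

*(iii)*—To average this error, take

$$z_1=E+\frac{x_1\pm i}{N\rho},\qquad z_2=E+\frac{x_2\pm2i}{N\rho},$$

with $x_1,x_2$ fixed and independent signs. The averages $\langle\|P\,w\otimes w\|^2\rangle$ and $\langle|\Phi(z_1)\Phi(z_2)|^{-2}\rangle$ involve four fermions and four bosons respectively. They therefore have their GOE values.

Let $U(t)$ be the semicircle average of $\log|t-\lambda|$. The function $U(t)-t^2$ attains its maximum at every point of $[-1,1]$. For the GOE,

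$$\langle\Phi(t)^4\rangle\le e^{4NU(t)+o(N)},\qquad\langle|\Phi(z_i)|^{-4}\rangle\le e^{-4NU(E)+o(N)},\tag{14}$$

the first bound being uniform in real $t$. Indeed, put $\zeta=N^{-1/4}$. Bound $\log|t-\lambda|$ by $\log|t+i\zeta-\lambda|$, and use

$$-\log|z_i-\lambda|\le-\log|\mathrm{Re}z_i+i\zeta-\lambda|+\frac{C\zeta^2\log N}{(\lambda-\mathrm{Re}z_i)^2+\zeta^2}.$$

These majorants have Lipschitz constants $O(N^{1/4}\log N)$. Their mean traces are evaluated to $o(N)$ by the semicircle law and (G2). Then (G3) gives Eq. (14).

By Eqs. (13) and (14) and the Cauchy–Schwarz inequality, the contribution of $P_-$ is exponentially small in both ensembles. So the two averages of $P/(\Phi(z_1)\Phi(z_2))$ differ by an exponentially small amount.

Divide by $t_2-t_1$, and differentiate in each $t_i$ at $t_i=z_i$ using Cauchy's formula on circles of radius $1/(3N\rho)$. The same conclusion follows for

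$$\langle\mathrm{Tr}(z_1-H)^{-1}\,\mathrm{Tr}(z_2-H)^{-1}\rangle.$$

Combining the four choices of sign shows that the convolution of $\mathcal D$ with a product of two Poisson kernels vanishes. The Fourier transform of that product has no zeros, so Wiener's Tauberian theorem gives $\mathcal D=0$. This proves (D).

***Conclusions.***—At $\beta=1$, the fermionic and bosonic partition functions at fixed integer replica numbers put no restriction on the limiting statistics at a given bulk energy. This remains true with orthogonal invariance, positivity and exact agreement at finite $N$. The passage to real $n$ in Ref. [5] therefore uses information that these partition functions do not contain. By contrast, a single average with two determinants in the numerator and two in the denominator yields the two-point function by differentiation.

The bosonic threshold has a simple meaning. A set of $b$ bosons probes the top $b$ of the $N$ occupied oscillator states, while about $N(1-E^2)$ of those states reach the energy $E$.

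We have not treated the critical line $\alpha_B=1-E^2$, the need for $r\ge4$ in (D), or other values of $\beta$. Part (A) prescribes the statistics near one energy. Whether arbitrary statistics can be imposed on a whole macroscopic interval remains open.
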